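# Minimizing the Effective Rank of a Semidefinite Program Is NP-Hard Within Polynomial Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that a semidefinite program can have a rank one solution while it is intractable to find any solution that a low rank sketch would capture. For an absolute constant $c_0>0$, it is NP-hard to distinguish $n\times n$ programs with a rank one solution from those in which every solution has effective rank $(\operatorname{tr}X)^2/\|X\|_F^2$ at least $n^{c_0}$. This holds for Max-Cut relaxations of unweighted graphs that satisfy strong duality and strict complementarity. On a designated $N\times N$ block, with $N$ polynomially related to $n$, the gap is $1$ versus $N^{1-\delta}$ for any fixed $\delta>0$, which is the optimal exponent. Consequently, unless $\mathrm{NP}=\mathrm{RP}$, there is a $c_1>0$ such that no polynomial time method with output rank $n^{c_1}$ can guarantee a constant factor improvement over the zero matrix in nuclear norm distance to the solution set.

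## 1 Introduction

Our subject is the semidefinite program (SDP)

$$
\text{maximize }\ \langle -C,X\rangle\quad\text{subject to }\ \mathcal AX=b,\ \ X\succeq0, \tag{P}
$$

with $C\in\mathbb S^n$, a linear map $\mathcal A:\mathbb S^n\to\mathbb R^m$ and $b\in\mathbb R^m$, together with its dual

$$
\text{minimize }\ \langle -b,y\rangle\quad\text{subject to }\ \mathcal A^*y\preceq C. \tag{D}
$$

Write $\mathcal X_\star,\mathcal Y_\star$ for the solution sets and $p_\star$ for the optimal value of (P). We call the problem **regular** if both sets are nonempty and compact, strong duality holds, and some solution pair is strictly complementary:

$$
\operatorname{rank}(X_\star)+\operatorname{rank}(C-\mathcal A^*y_\star)=n .
$$

Ding and Grimmer [13] solve regular problems without storing $X$. They run a bundle method on the dual and pass the resulting rank one primal updates to the sketch of [25]. The output is a rank $r$ matrix $\hat X_t$ whose expected distance to $\mathcal X_\star$ tends to zero. Later solvers share this design [14, 26].

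The motivation for sketching is that *some* solution has low rank, because of the application or because of Pataki's bound [23]. The guarantee in [13] assumes that *every* solution has low rank. Could a better method steer toward the low rank solution when the solution set contains others too?

Hardness of exact rank minimization would not settle this. A sketch only needs a solution with a few large eigenvalues, and such a solution may have full rank. We therefore study the **effective rank** of a nonzero $X\succeq0$,

$$
\operatorname{erank}(X)=\frac{(\operatorname{tr}X)^2}{\|X\|_F^2}\in[1,\operatorname{rank}X].
$$

By the Eckart–Young–Mirsky theorem and Cauchy–Schwarz, every $\hat X$ of rank at most $r$ has nuclear norm error

$$
\|X-\hat X\|_*\ \ge\ \sum_{i>r}\lambda_i(X)\ \ge\ \Big(1-\sqrt{r/\operatorname{erank}(X)}\Big)\operatorname{tr}X. \tag{1}
$$

**Our Contributions.** We answer the question negatively, already for the Max-Cut SDP. There $C=-L$ for a graph Laplacian $L$, $\mathcal A=\operatorname{diag}$, and $b$ is the all ones vector. For a vertex set $U$, let $X_U$ be the corresponding principal submatrix.

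**Theorem 1.1 (Effective Rank Hardness).** *For every $\delta\in(0,1)$ there is a $c>0$ such that the following problem is NP-hard. The input is a simple unweighted graph on $n$ vertices whose Max-Cut SDP is regular, the value $p_\star$, and a set $U$ of $N\ge n^c$ vertices. The task is to distinguish two cases.*

- **Yes:** *$\mathcal X_\star$ contains a matrix of rank one.*
- **No:** *every feasible $X$ with $\langle L,X\rangle\ge p_\star-1$ satisfies*

$$
\operatorname{erank}(X)\ge N^{1-\delta}\qquad\text{and}\qquad \operatorname{erank}(X_U)\ge N^{1-\delta}.
$$

Taking $\delta=1/2$ gives $\operatorname{erank}(X)\ge n^{c_0}$ in the No case, for an absolute constant $c_0>0$. So no solution has even one eigenvalue above an $n^{-c_0/2}$ fraction of its trace. For the block the exponent is optimal, since $\operatorname{erank}(X_U)\le N$ always.

Every solution has trace $n$, so the zero matrix lies at nuclear norm distance $n$ from $\mathcal X_\star$. Our second theorem says that an efficient low rank method cannot promise much more.

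**Theorem 1.2 (Sketched Solution Hardness).** *Suppose $\mathrm{NP}\ne\mathrm{RP}$, and let $c_1=c_0/4$. No randomized polynomial time algorithm does either of the following on all regular Max-Cut SDPs that have a rank one solution.*

1. *Output $\hat X$ of rank at most $n^{c_1}$ with $\ \mathbb E\min_{X\in\mathcal X_\star}\|\hat X-X\|_*\le(1-n^{-c_1})\,n$.*
2. *For a fixed $\delta\in(0,1)$, given a set $U$ of $N$ vertices, output $\hat X$ of rank at most $N^{1-\delta}$ with $\ \mathbb E\min_{X\in\mathcal X_\star}\|\hat X-X_U\|_*\le(1-N^{-\delta/8})\,N$.*

*For deterministic algorithms it suffices to assume $\mathrm P\ne\mathrm{NP}$.*

Since $\|\cdot\|_*\le\sqrt n\,\|\cdot\|_F$, the first part also rules out expected Frobenius distance $\sqrt n/2$ at that rank. Thus the guarantee of [13, Theorem 1.2] has no polynomial time counterpart when "every solution" is weakened to "some solution".

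**Related Work.** Rank constrained positive semidefinite completion is NP-hard [16]. Hardt, Meka, Raghavendra and Weitz [20] proved a gap of nearly two. Chawin and Haviv [12] proved arbitrarily large constant gaps, allowing error in the prescribed entries. Over fields of characteristic two, Guruswami, Ren and Tang [19] use moment matrices to separate rank one from rank $n^{\Omega(1/\log\log n)}$, assuming NP has no subexponential time algorithms. Ranks and faces of Max-Cut solutions are studied in [8, 9]. For quadratic and norm maximization over polytopes, the results of [7, 10] give constant or subpolynomial factors. Theorem 1.1 gives a polynomial gap under $\mathrm P\neq\mathrm{NP}$ and controls the whole spectrum.

Our proof draws on several known ideas. We use a part of Lasserre's moment matrix [22] and round it by conditioning, as in [6]; see [5] for related rounding toward rank one. Expander walks [1] turn a constant gap into a polynomial one, as they do for the clique problem [3]. The optimal exponent comes from a simplified form of Ta-Shma's wide walks [24], which were extended to operators in [21]. Walks and moment relaxations were combined for decoding in [2]. Our main step is Lemma A.6, which shows that positive semidefiniteness lets one condition on logarithmically many variables within a relaxation of polynomial size.

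## 2 Defining The Hard Instances

We reduce from a gap version of 3SAT (Lemma A.1). The formula has $M$ clauses with three distinct variables each, and every variable occurs in five clauses. Either the formula is satisfiable, or every assignment violates at least $\eta M$ clauses, where $\eta>0$ is an absolute constant.

The SDP will describe local distributions over assignments. If the formula is far from satisfiable, then conditioning on a few variables leaves many others undetermined. We accumulate this uncertainty along walks and make it appear in the spectrum of $X$.

**Variables and Local Sets.** Give each clause $j$ a new private variable $z_j$. Then add unused variables until the total number $s$ is a power of two, with $s\le4M$. Let $V$ be the set of all variables, which take values $\pm1$. Throughout, $s$ is large enough in terms of $\delta$, which can be arranged by taking disjoint copies of the formula.

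For $\alpha\subseteq V$, let $\chi_\alpha$ be the product of the variables in $\alpha$. We write $\alpha+\beta$ for symmetric difference, so $\chi_\alpha\chi_\beta=\chi_{\alpha+\beta}$. Polynomials are always regarded as functions on $\{\pm1\}^V$. Let $u_j$ be the indicator that clause $j$ is violated. It is a combination of eight monomials with coefficients $\pm1/8$.

Fix a $d$-regular expander on $V$ as in Lemma A.2, and set

$$
\kappa=\eta/320,\qquad T=\lceil(2/\kappa)\ln s\rceil,\qquad \ell=2T+1 .
$$

A subset of $V$ is **$i$-local** if it is covered by $i$ walks with $\ell$ vertices each. A polynomial is $i$-local if it is a combination of monomials $\chi_\alpha$ with $i$-local $\alpha$.

Let $G$ be the set of pairs consisting of a walk $(v_1,\dots,v_\ell)$, specified by its start and its edge labels, and a string of $\ell$ bits. Its size $sd^{\ell-1}2^\ell$ is a power of two, so we identify $G$ with a vector space over $\mathbb F_2$. Also $|G|\le s^h$ for an absolute integer $h$. For $g\in G$, let $\alpha(g)$ be the sum of the singletons $\{v_i\}$ whose bit is one. Put

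$$
w=\lceil3/\delta\rceil,\qquad t=hw^2,\qquad k=2t+4,
$$

and let $\Lambda$ be the family of $k$-local sets. Then $|\Lambda|\le|G|^k$ is polynomial in $s$.

**Words.** Let $\Gamma=G^w$. For $\gamma\in\Gamma$, write $\gamma[i]\in G$ for the coordinate numbered $i$ modulo $w$. Take a multiset $B\subseteq\Gamma$ of bias at most $1/s$ from Lemma A.3.

A **word** is a tuple $\omega=(\gamma_1,\beta_2,\dots,\beta_t)\in\Gamma\times B^{t-1}$. It defines $\gamma_i=\gamma_{i-1}+\beta_i$ and the $t$-local set

$$
\alpha(\omega)=\alpha(\gamma_1[1])+\alpha(\gamma_2[2])+\dots+\alpha(\gamma_t[t]).
$$

Let $N$ be the number of words. We have $|\Gamma|\le s^{t/w}$ and $|B|=O((hws\log s)^2)\le s^{2+1/w}$, so

$$
s\le N\le s^{2t(1+1/w)}. \tag{2}
$$

**Tests.** A **test** is a polynomial $a=\sum_{\alpha\in\Lambda}a_\alpha\chi_\alpha$ of one of two kinds:

$$
a=\tfrac12(\chi_\alpha+\chi_\beta+\chi_{\alpha'}-\chi_{\beta'}),\qquad \alpha,\beta,\alpha',\beta'\in\Lambda,\quad \alpha+\beta=\alpha'+\beta'; \tag{3}
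$$

$$
a=1-\tfrac25u_j+\tfrac45u_jz_j\chi_\alpha,\qquad \alpha\text{ is }(k-4)\text{-local},\quad z_j\notin\alpha. \tag{4}
$$

The coefficients of a test lie in $\frac1{20}\mathbb Z$, and their absolute values sum to at most $3$.

The four signed terms in (3) have product $-1$, so such a test has $a^2=1$. For (4), checking the cases $u_j=0$ and $u_j=1$ gives

$$
a^2=1+\tfrac{24}{25}u_jz_j\chi_\alpha. \tag{5}
$$

**The Graph.** Start with one vertex for each $\alpha\in\Lambda$. The **gadget** of a test $a$ has a new vertex $o$ and a clique on $20+20\sum_\alpha|a_\alpha|$ further new vertices. Each clique vertex is attached in one of three ways.

- Twenty of them are each joined to $o$ by an edge.
- For each $a_\alpha<0$, exactly $20|a_\alpha|$ of them are each joined to $\alpha$ by an edge.
- For each $a_\alpha>0$, exactly $20a_\alpha$ of them are each joined to $\alpha$ by a path of length two through a new vertex.

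> **Algorithm 1: The Reduction**
>
> 1. Set $\xi=1/(2^{k\ell+2}|\Lambda|N)$ and $q=s/\xi^2$.
> 2. Add $q$ copies of the gadget of every test to the vertex set $\Lambda$. Let $n_0$ be the number of vertices so far.
> 3. Create layers $U_1,\dots,U_{n_0}$. Each layer has one new leaf for each word $\omega$, joined to the vertex $\alpha(\omega)$.
> 4. Output this graph and $U=U_1$.

The graph is simple and has $n=n_0(N+1)$ vertices. For fixed $\delta$ the reduction is deterministic and takes time polynomial in $s$. By (2), $N\ge n^c$ for some $c=c(\delta)>0$.

The edges are partitioned by a family $\mathcal K$ of cliques, namely the gadget cliques and the remaining single edges. If $X$ is the Gram matrix of unit vectors $\mathbf v_i$, then

$$
\langle L,X\rangle=\sum_{K\in\mathcal K}|K|^2-\Delta(X),\qquad \Delta(X):=\sum_{K\in\mathcal K}\Big\|\sum_{i\in K}\mathbf v_i\Big\|^2. \tag{6}
$$

Appendix A.2 shows that $\Delta=0$ is always attainable, so $p_\star=\sum_K|K|^2$.

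## 3 Consequences and Limitations

In practice rank is usually replaced by a continuous surrogate. Theorem 1.1 applies to several of these at once. Consider the explicitly described spectrahedron $\{X/n:X\in\mathcal X_\star\}$, whose elements $Y$ have trace one. In the Yes case it contains a rank one matrix. In the No case all its elements have $\operatorname{tr}Y^2\le n^{-c_0}$. So the following distinctions are NP-hard over spectrahedra of trace one $n\times n$ matrices.

1. **Norm maximization.** The maximum of $\|Y\|_F$ is either $1$ or at most $n^{-c_0/2}$. The same holds for $\lambda_{\max}(Y)$. In particular, deciding whether a spectrahedron lies in a given Euclidean ball is hard even with polynomial slack in the radius.
2. **Entropy minimization.** The minimum of $-\operatorname{tr}(Y\ln Y)$ is either $0$ or at least $c_0\ln n$. For the block $X_U/N$ it is either $0$ or at least $(1-\delta)\ln N$, out of a possible $\ln N$.
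3. **Schatten quasinorm minimization.** For fixed $p\in(0,1)$, the minimum of $\operatorname{tr}Y^p$ is either $1$ or at least $n^{c_0(1-p)}$.

The last two follow from Jensen's inequality, which gives $-\operatorname{tr}(Y\ln Y)\ge-\ln\operatorname{tr}Y^2$ and $\operatorname{tr}Y^p\ge(\operatorname{tr}Y^2)^{p-1}$.

Our exponent is optimal only for the designated block. For the whole matrix the constant $c_0$ is small, and we do not determine its best value. Theorem 1.2 concerns distance to the solution set, which differs from objective error: for Max-Cut, a feasible rank $r$ matrix with relative objective error $O(1/r)$ can be found efficiently [11]. Finally, our Yes instances also have solutions of high rank, so they lie outside the hypothesis of [13, Theorem 1.2].

## A Proofs of Hardness Guarantees

### A.1 Auxiliary lemmas

We use three published facts. On any finite set, $J$ denotes the matrix that replaces each entry of a vector by the mean of all its entries.

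**Lemma A.1 (Gap 3SAT [17]).** *For some $\eta>0$ the following is NP-hard. Given a 3CNF formula with three distinct variables per clause and five occurrences of each variable, distinguish the case that it is satisfiable from the case that every assignment violates at least an $\eta$ fraction of its clauses.*

**Lemma A.2 (Expanders; see [15, Section 2]).** *There is a constant $d$, a power of two, such that for every $s$ one can construct in polynomial time a $d$-regular multigraph on $s$ vertices whose transition matrix satisfies $W\preceq\frac12(I+J)$.*

The usual statement gives a constant degree and a constant spectral gap. Adding loops and then taking a constant power of the graph gives this form.

**Lemma A.3 (Small Bias Sets [4]).** *For every $e\ge1$ and $\lambda\in(0,1)$ one can construct, in time polynomial in $e/\lambda$, a multiset $B\subseteq\mathbb F_2^e$ of size $O((e/\lambda)^2)$ on which every nontrivial character has mean at most $\lambda$ in absolute value. Equivalently, the transition matrix $H$ that adds a uniform element of $B$ satisfies $\|H-J\|_{\rm op}\le\lambda$.*

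The next lemma extracts a moment matrix from a nearly optimal $X$. A function $f$ on $\Lambda+\Lambda$ acts linearly on $2k$-local polynomials by $f[\chi_\alpha]=f(\alpha)$.

**Lemma A.4 (Moments).** *If $X$ is feasible and $\Delta(X)\le1$, there is $f:\Lambda+\Lambda\to\mathbb R$ such that*

1. *$f(\emptyset)=1$ and $[f(\alpha+\beta)]_{\alpha,\beta\in\Lambda}\succeq0$;*
2. *$|f[u_jz_j\chi_\alpha]|\le\xi$ whenever $\alpha$ is $(k-4)$-local and $z_j\notin\alpha$;*
3. *$|X_{\alpha\beta}|\le2|f(\alpha+\beta)|+1/N$ for all $\alpha,\beta\in\Lambda$.*

*Proof.* Write $X$ as the Gram matrix of unit vectors $\mathbf v_i$. For a test $a$, put $\mathbf v_a=\sum_\alpha a_\alpha\mathbf v_\alpha$.

Among the $q$ copies of the gadget of $a$, one contributes at most $1/q$ to $\Delta(X)$. In that copy, $20(\mathbf v_a-\mathbf v_o)$ is a signed sum of at most $141$ clique sums, each of norm at most $q^{-1/2}$. Since $\mathbf v_o$ is a unit vector,

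$$
\|\mathbf v_a\|^2=1+O(q^{-1/2}). \tag{7}
$$

All constants in this proof are absolute. As $q^{-1/2}=\xi/\sqrt s$, each error term $O(q^{-1/2})$ is at most $\xi$ in absolute value for large $s$.

Let $a$ be the test (3), and let $a'$ be the test with $\alpha'$ and $\beta'$ exchanged. The parallelogram law gives

$$
\|\mathbf v_a\|^2+\|\mathbf v_{a'}\|^2=2+X_{\alpha\beta}-X_{\alpha'\beta'}.
$$

For each element of $\Lambda+\Lambda$, choose one representation $\alpha'+\beta'$ and let $f_0$ take the value $X_{\alpha'\beta'}$ there. Then $f_0(\emptyset)=1$, and by (7),

$$
X_{\alpha\beta}=f_0(\alpha+\beta)+O(q^{-1/2})\qquad\text{for all }\alpha,\beta\in\Lambda. \tag{8}
$$

Hence $f_0[a^2]=\|\mathbf v_a\|^2+O(q^{-1/2})$ for every test. Together with (5) and (7), this gives $|f_0[u_jz_j\chi_\alpha]|\le\xi$.

By (8), $[f_0(\alpha+\beta)]+|\Lambda|\xi I\succeq0$. Set $f(\emptyset)=1$, and $f=f_0/(1+|\Lambda|\xi)$ elsewhere. This gives the first claim. The second holds because every monomial of $u_jz_j\chi_\alpha$ contains $z_j$, so none is constant. The third follows from (8), since $|\Lambda|\xi\le1$ and $\xi\le1/N$. ∎

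### A.2 Proof of Theorem 1.1

**Regularity.** Any vectors $(\mathbf v_\alpha)_{\alpha\in\Lambda}$ extend uniquely to the whole graph so that every clique in $\mathcal K$ sums to zero. The extension has $\mathbf v_o=\mathbf v_a$ in each gadget, and every other vertex receives $\pm\mathbf v_\alpha$ or $-\mathbf v_o$.

Take the $\mathbf v_\alpha$ orthonormal. By Parseval's identity, $\|\mathbf v_a\|^2$ is the mean of $a^2$ over $\{\pm1\}^V$. This mean is $1$ for both kinds of test, because the last term of (5) is odd in $z_j$. We obtain a feasible matrix $X^\circ$ of rank $|\Lambda|$ with $\Delta(X^\circ)=0$. By (6), $p_\star=\sum_K|K|^2$, and the condition $\langle L,X\rangle\ge p_\star-1$ is the same as $\Delta(X)\le1$.

Let $Z=\sum_{K\in\mathcal K}\mathbf 1_K\mathbf 1_K^\top\succeq0$. It agrees with $C=-L$ off the diagonal, so $Z=C-\mathcal A^*y$ for some $y$. Since $\langle Z,X^\circ\rangle=\Delta(X^\circ)=0$, the pair $(X^\circ,y)$ is optimal and has no duality gap. Unique extension shows that $\dim\ker Z=|\Lambda|$, which is strict complementarity.

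The primal feasible set is compact. Dual solutions satisfy $y_i\le C_{ii}$ and have a fixed sum, so $\mathcal Y_\star$ is compact too.

**The Yes case.** Extend a satisfying assignment arbitrarily to $x\in\{\pm1\}^V$, and take the scalars $\mathbf v_\alpha=\chi_\alpha(x)$. Every $u_j(x)$ is zero, so $a(x)=\pm1$ for every test. The unique extension is a $\pm1$ vector whose outer product has $\Delta=0$. This is a rank one solution.

**The No case.** From now on, every assignment violates at least $\eta M$ clauses. Fix a feasible $X$ with $\Delta(X)\le1$, and take $f$ from Lemma A.4.

For $S\in\Lambda$ and $\sigma\in\{\pm1\}^S$, let $\mathbb 1_\sigma$ be the indicator that the variables in $S$ take the values $\sigma$. Put

$$
\mu_S(\sigma)=f[\mathbb 1_\sigma]=f[\mathbb 1_\sigma^2]\ge0.
$$

By linearity, the $\mu_S$ are probability distributions with consistent marginals. Define their **collision probabilities**

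$$
\operatorname{col}(S)=\sum_\sigma\mu_S(\sigma)^2 .
$$

These do not increase as $S$ grows, and $\operatorname{col}(S)\ge2^{-|S|}\ge2^{-k\ell}$.

Let $f_2(\alpha)=f(\alpha)^2$. By the Schur product theorem, $[f_2(\alpha+\beta)]_{\alpha,\beta\in\Lambda}\succeq0$. So

$$
\langle F,F'\rangle_f:=f_2[FF']
$$

is a positive semidefinite bilinear form on $k$-local polynomials. We write $\|\cdot\|_f$ for its seminorm. The value $\langle F,F'\rangle_f$ depends only on the product $FF'$.

Finally, let $Q_S=\prod_{v\in S}(1+\chi_{\{v\}})/2$. Then $Q_SQ_{S'}=Q_{S\cup S'}$, and Parseval's identity gives

$$
\operatorname{col}(S)=2^{-|S|}\sum_{\alpha\subseteq S}f(\alpha)^2=f_2[Q_S]. \tag{9}
$$

The following three lemmas treat a random variable, a random walk and a random word in turn.

**Lemma A.5 (One Variable).** *If $S$ is $(k-4)$-local and $v$ is uniform in $V$, then*

$$
\mathbb E_v\operatorname{col}(S\cup\{v\})\le(1-\kappa)\operatorname{col}(S).
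$$

*Proof.* Fix $\sigma$ with $\mu_S(\sigma)>0$. Conditionally on $\sigma$, let $\bar x_v$ be a most likely value of the variable $v$, and let $e_v(\sigma)\le1/2$ be the probability of the other value. Since $e^2+(1-e)^2\le1-e$ for $e\in[0,1/2]$,

$$
\operatorname{col}(S\cup\{v\})\le\sum_\sigma\mu_S(\sigma)^2\,(1-e_v(\sigma)). \tag{10}
$$

Call $\sigma$ *heavy* if $\mu_S(\sigma)\ge2\xi$. The other assignments contribute at most $2\xi\le2^{-k\ell}/2$ to $\operatorname{col}(S)$. So the heavy ones contribute at least half of it.

Let $\sigma$ be heavy. The assignment $\bar x$ violates at least $\eta M$ clauses. Since $|S|\le k\ell=O(\log s)$, at least $\eta M/2$ of these clauses $j$ have $z_j\notin S$. Fix one of them. Its three variables and $z_j$, together with $S$, form a $k$-local set, so these four variables have a joint distribution conditional on $\sigma$.

The monomials of $\mathbb 1_\sigma$ are indexed by subsets of $S$, and their coefficients have absolute sum one. Lemma A.4 therefore gives

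$$
\big|\mathbb E[u_jz_j\mid\sigma]\big|=\frac{|f[u_jz_j\mathbb 1_\sigma]|}{\mu_S(\sigma)}\le\frac12 .
$$

When the four variables agree with $\bar x$, the product $u_jz_j$ equals a fixed sign. Otherwise it has absolute value at most one. So the probability of a disagreement is at least $1/4$. By the union bound, the four values $e_v(\sigma)$ sum to at least $1/4$.

Sum over these clauses. Each variable is counted at most five times, so

$$
\sum_{v\in V}e_v(\sigma)\ge\frac{\eta M}{40}\ge\frac{\eta s}{160}=2\kappa s
$$

for every heavy $\sigma$. Averaging (10) over $v$ proves the lemma. ∎

Applying Lemma A.5 to $\Theta(\log s)$ independent variables would require a superpolynomial number of local sets. The next lemma obtains the same decay from an expander walk. This is not automatic, because the set of undetermined variables can depend on the path taken so far.

**Lemma A.6 (One Walk).** *If $S$ is $(k-5)$-local and $R$ is the vertex set of a uniformly random walk with $\ell$ vertices, then*

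$$
\mathbb E_R\operatorname{col}(S\cup R)\le\operatorname{col}(S)/s .
$$

*Proof.* Let $R_i$ be the vertex set of a random walk with $i$ vertices, and put $\pi_i=\mathbb E\operatorname{col}(S\cup R_i)$. Then $\operatorname{col}(S)\ge\pi_1\ge\dots\ge\pi_\ell$.

Fix $0\le i<T$. For $v\in V$, define the polynomial

$$
F_v=Q_S\cdot\mathbb E\big[Q_{R_{i+1}}\ \big|\ \text{the walk starts at }v\big].
$$

The walk is reversible. Two independent walks from a common uniform start thus form a random walk with $2i+1$ vertices. Two independent walks from the ends of a random edge form one with $2i+2$ vertices. By (9),

$$
\mathbb E_v\|F_v\|_f^2=\pi_{2i+1},\qquad \frac1s\sum_{v,v'}W_{vv'}\langle F_v,F_{v'}\rangle_f=\pi_{2i+2}.
$$

The Gram matrix of the $F_v$ is positive semidefinite, and $W\preceq\frac12(I+J)$. Hence, for independent uniform $v$ and $v'$,

$$
\pi_{2i+2}\le\tfrac12\pi_{2i+1}+\tfrac12\,\mathbb E_{v,v'}\langle F_v,F_{v'}\rangle_f . \tag{11}
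$$

Every walk in the definition of $F_v$ contains $v$, so $F_v=F_vQ_{\{v\}}$. We can move these factors across the bilinear form:

$$
\langle F_v,F_{v'}\rangle_f=\langle F_vQ_{\{v'\}},F_{v'}Q_{\{v\}}\rangle_f\le\tfrac12\|F_vQ_{\{v'\}}\|_f^2+\tfrac12\|F_{v'}Q_{\{v\}}\|_f^2 .
$$

In each term on the right, the extra variable is independent of the walk. Since $S\cup R_{2i+1}$ is $(k-4)$-local, Lemma A.5 gives

$$
\mathbb E_{v,v'}\langle F_v,F_{v'}\rangle_f\le\mathbb E\operatorname{col}(S\cup R_{2i+1}\cup\{v'\})\le(1-\kappa)\pi_{2i+1}.
$$

Substituting into (11) yields $\pi_{2i+3}\le\pi_{2i+2}\le(1-\kappa/2)\pi_{2i+1}$. Therefore $\pi_\ell\le(1-\kappa/2)^T\operatorname{col}(S)\le\operatorname{col}(S)/s$. ∎

Averaging over the bits of $g\in G$ shows that

$$
\bar Q:=\mathbb E_{g\in G}\,\chi_{\alpha(g)}=\mathbb E_R\,Q_R .
$$

By (9), $\|\bar Q^i\|_f^2$ is the expected collision probability of a union of $2i$ independent walks. Since $2t-1=k-5$, we may apply Lemma A.6 once for each walk and obtain

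$$
\|\bar Q^i\|_f\le s^{-i}\qquad(0\le i\le t). \tag{12}
$$

**Lemma A.7 (One Word).** *The polynomial $P=\mathbb E_\omega\,\chi_{\alpha(\omega)}$ satisfies $\|P\|_f\le2^t s^{-t(1-1/w)}$.*

*Proof.* We work with vectors indexed by $\Gamma$ whose entries are polynomials, and write $\operatorname{avg}$ for the mean of the entries. Let $D_i$ be the diagonal matrix with entries $\chi_{\alpha(\gamma[i])}$, and let $H$ be the transition matrix of $B$. The definition of a word gives

$$
P=\operatorname{avg}\big(D_tHD_{t-1}H\cdots HD_1\mathbf 1\big).
$$

Write $H=J+H_0$, where $\|H_0\|_{\rm op}\le1/s$, and expand into $2^{t-1}$ terms. In each term, the factors $J$ cut $\{1,\dots,t\}$ into intervals. The term is the product over these intervals $\mathcal I=\{i,\dots,i'\}$ of

$$
P_{\mathcal I}=\operatorname{avg}\big(D_{i'}H_0D_{i'-1}\cdots H_0D_i\mathbf 1\big).
$$

There are three kinds of interval.

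*If $|\mathcal I|=1$, then $P_{\mathcal I}=\bar Q$.* This is the definition of $\bar Q$.

*If $2\le|\mathcal I|\le w$, then $P_{\mathcal I}=0$.* A walk driven by $H$ reads distinct coordinates of $\Gamma$ at any $w$ consecutive times. Conditionally on the increments, the values read are shifts of distinct coordinates of a uniform starting point. They are therefore independent and uniform in $G$. Now expand each $H_0$ in $P_{\mathcal I}$ as $H-J$. Every resulting term equals $\pm\bar Q^{|\mathcal I|}$, and the signs sum to $(1-1)^{|\mathcal I|-1}=0$.

*If $|\mathcal I|>w$, then for every $(t-|\mathcal I|)$-local polynomial $F$,*

$$
\|P_{\mathcal I}F\|_f\le s^{-(|\mathcal I|-1)}\|F\|_f . \tag{13}
$$

To see this, measure a vector $(F_\gamma)$ of $t$-local polynomials by $(\mathbb E_\gamma\|F_\gamma\|_f^2)^{1/2}$. Start from the vector $F\mathbf 1$ and apply the factors of $P_{\mathcal I}$ in order. All entries remain $t$-local. Each $D_i$ preserves the seminorm, since $(\chi_\alpha F_\gamma)^2=F_\gamma^2$. Each $H_0$ multiplies it by at most $1/s$, since $\|\cdot\|_f$ comes from a positive semidefinite bilinear form. The final average does not increase it. This proves (13).

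Consider a nonzero term with $i$ singleton intervals and $r$ long intervals, so that $r\le t/w$. Start from $\bar Q^i$ and multiply by the long intervals one at a time. By (12) and (13), the term has seminorm at most

$$
s^{-i}\,s^{-(t-i-r)}\le s^{-t(1-1/w)} .
$$

The triangle inequality finishes the proof. ∎

**Completing the No case.** Since $\delta\ge3/w$, (2) gives $N^{1-\delta}\le s^{2t(1-2/w)}$. So for large $s$, Lemma A.7 yields

$$
\Big(\mathbb E_{\omega,\omega'}f\big(\alpha(\omega)+\alpha(\omega')\big)^2\Big)^{1/2}=\|P\|_f\le\tfrac14N^{-(1-\delta)/2}.
$$

For any family of vectors, the Gram matrix and the sum of outer products have the same Frobenius norm. The third claim of Lemma A.4 then gives

$$
\Big\|\sum_\omega\mathbf v_{\alpha(\omega)}\mathbf v_{\alpha(\omega)}^\top\Big\|_F\le2N\|P\|_f+1\le\tfrac12N^{(1+\delta)/2}+1 .
$$

Fix a layer $U_i$, and let $\mathbf v_\omega$ be the vector of its leaf for the word $\omega$. From $\Delta(X)\le1$ we have $\sum_\omega\|\mathbf v_\omega+\mathbf v_{\alpha(\omega)}\|^2\le1$. Unit vectors satisfy $\|\mathbf v\mathbf v^\top-\mathbf v'\mathbf v'^\top\|_F\le2\|\mathbf v+\mathbf v'\|$. By Cauchy–Schwarz, for large $s$,

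$$
\|X_{U_i}\|_F=\Big\|\sum_\omega\mathbf v_\omega\mathbf v_\omega^\top\Big\|_F\le\tfrac12N^{(1+\delta)/2}+1+2\sqrt N\le N^{(1+\delta)/2}-1 .
$$

Since $\operatorname{tr}X_U=N$, this proves $\operatorname{erank}(X_U)\ge N^{1-\delta}$.

The graph consists of $n_0$ layers and $n_0$ other vertices. Summing outer products over all of them gives

$$
\|X\|_F\le n_0\big(N^{(1+\delta)/2}-1\big)+n_0=n_0N^{(1+\delta)/2}.
$$

Since $\operatorname{tr}X=n\ge n_0N$, we also have $\operatorname{erank}(X)\ge N^{1-\delta}$. ∎

### A.3 Proof of Theorem 1.2

Suppose an algorithm performs the first task. Apply Algorithm 1 with $\delta=1/2$, and put

$$
\theta=n^{-c_1},\qquad \mathcal N=\{X\succeq0:\ \operatorname{diag}X=\mathbf 1,\ \Delta(X)\le1\}\supseteq\mathcal X_\star .
$$

Run the algorithm for its polynomial time bound, and discard the output unless it is a matrix $\hat X$ of rank at most $n^{c_1}$.

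We can compute $D(\hat X)=\min_{X\in\mathcal N}\|\hat X-X\|_*$ to additive error $1$ in polynomial time by the ellipsoid method [18]. Indeed, in off-diagonal coordinates $\mathcal N$ is a bounded convex set with an efficient separation procedure. It contains a ball of inverse polynomial radius around the explicit point $(1-\tau)X^\circ+\tau I$, where $\tau=1/(2\operatorname{tr}Z)$.

In the No case, every $X\in\mathcal N$ has effective rank at least $n^{4c_1}$. So (1) gives

$$
D(\hat X)\ge(1-\theta^{3/2})\,n
$$

for every retained output.

In the Yes case, $\mathbb E\,D(\hat X)\le(1-\theta)n$. By Markov's inequality,

$$
D(\hat X)\le(1-\theta/2)\,n
$$

with probability at least $\theta/2$.

The difference between these two thresholds tends to infinity. Repeating the algorithm $O(1/\theta)$ times therefore solves the problem of Lemma A.1 with one-sided error, and $\mathrm{NP}=\mathrm{RP}$. If the algorithm is deterministic, one run suffices and $\mathrm P=\mathrm{NP}$.

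For the second task, apply Algorithm 1 with $\delta/2$ in place of $\delta$, and use

$$
D(\hat X)=\min_{X\in\mathcal N}\|\hat X-X_U\|_*,\qquad \theta=N^{-\delta/8}.
$$

In the No case, (1) gives $D(\hat X)\ge(1-N^{-\delta/4})N=(1-\theta^2)N$ for every $\hat X$ of rank at most $N^{1-\delta}$. In the Yes case, $D(\hat X)\le(1-\theta/2)N$ with probability at least $\theta/2$. The same argument applies. ∎
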